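# A dimension-free iteration bound for the logarithmic barrier method on random semi-definite programs in the proportional regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-definite program of order $n$ with $m$ variables, together with a point of its central path, is described by an $m$-dimensional subspace of a space of dimension $N=n(n+1)/2$. We draw this subspace uniformly, with $m/N$ bounded away from $0$ and $1$ and $n$ large. The logarithmic barrier method is started from the given point, with a suitable constant reduction factor and with exact line-search or unit steps. We prove that it divides the duality gap by $1/\varepsilon$ in $k=O(\ln(1/\varepsilon))$ Newton iterations, with probability at least $1-ke^{-n}$. The constant depends neither on $n$ nor on $\varepsilon$. In the same model, for small $\varepsilon$, the explicit step-sizes computed from two traces need $\Omega(\min\{n,\sqrt n\ln(1/\varepsilon)\})$ iterations with high probability.

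**Keywords.** Linear semi-definite programming, barrier methods, line-search, probabilistic analysis.

**Mathematics Subject Classification.** 90C22, 90C51, 60D05.

## 1. Introduction

In this paper we count the Newton iterations that a barrier method spends on a typical instance of the problem

$$m_d=\inf_y\Big[\,b^ty\ :\ B(y)=\sum_{i=1}^m y_iA_i-C\succeq0,\ y\in\mathbb R^m\Big],\tag{D}$$

where $C$ and the $A_i$ are symmetric $n\times n$ matrices. Its dual is

$$\max_X\,[\,\langle C,X\rangle\ :\ X\succeq0,\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m\,].\tag{P}$$

The method applies Newton steps to

$$\inf_y\,[\,f_r(y)=b^ty-r\ln\det B(y)\ :\ B(y)\succ0\,],\tag{$D_r$}$$

while $r$ is repeatedly multiplied by a factor $\sigma\in(0,1)$.

The classical theory [11] takes $1-\sigma$ of order $1/\sqrt n$ and reaches the relative accuracy $\varepsilon$ in $O(\sqrt n\ln(1/\varepsilon))$ iterations. Recent work on other barriers, such as [13], keeps this form of bound with the barrier parameter in place of $n$. In practice, the number of iterations of interior point methods hardly depends on the size of the problem [16]. Worst-case analysis is not expected to explain this, since long-step primal-dual methods may need $n^{1/3}$ iterations to gain a constant factor [15]. Superlinear convergence results such as [12] concern only the end of the path.

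Probabilistic analyses have so far kept a power of $n$. This is so for random linear programs [3], for smoothed analysis [7], and for the bounds derived from the condition number of random conic programs [1]. Mizuno, Todd and Ye [10] anticipated much smaller counts in linear programming by treating the scaled subspace as uniformly random at each iteration. They present this as a heuristic: the subspace is drawn only once, and all the iterates depend on it.

We overcome this dependence for semi-definite programs. Every problem with a central starting point can be put in the form $C=-I$, $b_i=\operatorname{trace}(A_i)$. The only remaining datum is the span of the $A_i$. We draw it uniformly and assume $\alpha N\le m\le(1-\alpha)N$, where $N=n(n+1)/2$ and $\alpha>0$ is fixed. For large $n$ we obtain two results.

- There is $\sigma<1$, depending only on $\alpha$, for which one Newton step per value of $r$ suffices, with exact line-search or with unit steps. After $k$ steps the duality gap, initially $n$, is at most $2n\sigma^k$, with probability at least $1-ke^{-n}$ (Theorem 4).
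- Crouzeix and Merikhi [6] replace the line-search by explicit step-sizes computed from two traces. For small $\varepsilon$, with probability at least $1-e^{-n}$, these need $\Omega(\min\{n,\sqrt n\ln(1/\varepsilon)\})$ iterations, however $r$ is updated (Theorem 5).

The first result applies to the algorithm of [6] with its own updating test. To our knowledge, it is the first proof of an $O(\ln(1/\varepsilon))$ iteration bound, free of the dimension, for an interior point method on random programs of growing size. Together, the two results show that on these programs the factor $\sqrt n$ is the price of a cautious step-size.

The model is the matrix analogue of one of Todd [14]. Integral geometry was applied to the rank of the solution of a random semi-definite program in [2]. Conditioning on the solution of a random equation is the idea of the Kac–Rice formula [4], and our comparison of neighbouring problems is akin to leave-one-out arguments [8].

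Section 2 describes the model. Section 3 shows that the subspace remains almost uniform when a central point is given, and derives from this a way to bound spectral norms. Section 4 recalls the Newton step, and Section 5 compares the iterates of two neighbouring problems. The upper bound is proved in Section 6 and the lower bound in Section 7.

## 2. A brief background on random semi-definite programs

We denote by $\mathbb S$ the $N$-dimensional space of symmetric $n\times n$ matrices, with $\langle Y,Z\rangle=\operatorname{trace}(YZ)$. Euclidean and Frobenius norms are written $|\cdot|$. Operator norms, of matrices or of linear maps on $\mathbb S$, are written $\|\cdot\|$. For $A,A'\succ0$ we use the distance
$$d_\infty(A,A')=\min\,[\,s\ge0:e^{-s}A\preceq A'\preceq e^sA\,].$$

Suppose that the $A_i$ are linearly independent and that (D) and (P) are strictly feasible. Then $(D_r)$ has a unique solution $y(r)$, see [6]. Given $r_0$, put $B_*=B(y(r_0))$ and replace $A_i$, $y$, $b$, $r$ by $B_*^{-1/2}A_iB_*^{-1/2}$, $y-y(r_0)$, $b/r_0$, $r/r_0$. The method is unaffected, and now
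$$C=-I,\qquad b_i=\operatorname{trace}(A_i),\qquad y(1)=0.$$
With $L=\operatorname{span}(A_1,\dots,A_m)$, the linear constraints of (D) and (P) read $B\in I+L$ and $X\in I+L^\perp$, and $b^ty=\operatorname{trace}(B(y))-n$.

We fix $\alpha\in(0,1/2)$ and make the following assumptions in the whole paper.

**(A1)** The problem has the above form, and $L$ is uniformly distributed among the $m$-dimensional subspaces of $\mathbb S$. This holds when the $A_i$ are independent standard Gaussian vectors of $\mathbb S$.

**(A2)** $\alpha N\le m\le(1-\alpha)N$, and $n$ is larger than a number depending only on $\alpha$.

The letters $c$ and $\kappa$ stand for positive constants which **depend only on $\alpha$** and may change from line to line. Numbered constants are fixed. The orthogonal projections on $L$ and $L^\perp$ are $P$ and $P^\perp$. A prime marks the objects attached to a second subspace $L'$.

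The following facts are classical; see [17], and [9] for (b).

**(a)** If two Borel sets of $p$-dimensional subspaces of $\mathbb R^q$ have uniform measure at least $e^{-\lambda}$, $\lambda\ge1$, they contain respectively some $L$ and $L'$ with $\|P-P'\|\le\kappa\sqrt{\lambda/q}$.

**(b)** Let $G$ be a standard Gaussian $q\times p$ matrix and $\mathcal K$ a set of unit vectors. Let $W=\mathbb E\sup_{x\in\mathcal K}\langle \xi,x\rangle\le\sqrt p$, where $\xi$ is standard Gaussian. With probability at least $1-2e^{-s^2/2}$,
$$\sqrt{q-1}-W-s\le|Gx|\le\sqrt q+W+s\qquad\forall\,x\in\mathcal K.$$

**(c)** There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|Y\|\le2\max_{z\in\mathcal N}|z^tYz|$ for all $Y\in\mathbb S$. A uniform unit vector $\zeta$ of $\mathbb S$, or of a hyperplane of $\mathbb S$, satisfies $\|\zeta\|\le\kappa/\sqrt n$ with probability at least $1-e^{-4n}$. A standard Gaussian $\xi\in\mathbb S$ satisfies $\mathbb E\|\xi\|\le\kappa\sqrt n$.

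**(d)** With probability at least $1-e^{-cn^2}$, both $|PI|^2$ and $|P^\perp I|^2$ are at least $\alpha n/2$.

The traceless part of $PI$ has a uniform direction and norm at most $\sqrt n$. Hence (c) gives
$$\operatorname{Prob}(\|PI\|>\kappa)\le e^{-4n}.\tag{1}$$
Outside these exceptional events $I-PI/\kappa$ is feasible, so that the initial error $-m_d$ lies between $cn$ and $n$. An error $\varepsilon n$ is therefore a relative error of order $\varepsilon$.

## 3. The problem $(D_r)$: probabilistic aspects

In this section $r\in(0,1)$ is fixed. No constant depends on it. We set
$$T=T_r(L)=B(y(r)),\qquad X=rT^{-1},\qquad u=T-I,\qquad v=X-I.$$
By the optimality condition, $T$ is the only positive definite matrix for which $u\in L$ and $v\in L^\perp$.

Let $z_1,\dots,z_n$ be orthonormal eigenvectors of $T$, with eigenvalues $\tau_i$, and let $x_i=r/\tau_i$. The operator $H:Z\mapsto rT^{-1}ZT^{-1}$ on $\mathbb S$ has the eigenvectors $z_iz_j^t+z_jz_i^t$, $i\le j$, with eigenvalues
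$$h_{ij}=\frac r{\tau_i\tau_j}=\frac{x_j}{\tau_i}=\frac{x_i}{\tau_j}.$$
The situation is symmetric under the exchange of $(L,T,u,H)$ and $(L^\perp,X,v,H^{-1})$. Finally, $\Pi=\Pi_r$ is the orthogonal projection on the scaled subspace
$$\widetilde L=T^{-1/2}LT^{-1/2}=H^{1/2}L.$$

### 3.1. Given $T$, the subspace $L$ is almost uniform

Since $\langle u,v\rangle=0$, the matrix $T$ lies on the set $\Sigma$ of positive definite solutions of
$$g(T):=\operatorname{trace}(T)+r\operatorname{trace}(T^{-1})-n(1+r)=0.$$
The gradient $\nabla g=I-rT^{-2}=Hu-v$ does not vanish on $\Sigma$, which is thus a smooth hypersurface. We discard the cases $u=0$ and $v=0$. They mean $I\in L^\perp$ and $I\in L$, and have probability zero.

For $T\in\Sigma$, the subspaces having $T$ as central point form the set
$$\mathcal F_T=\{\mathbb Ru\oplus L_0\ :\ L_0\subset\{u,v\}^\perp,\ \dim L_0=m-1\}.$$
Let $\mu_T$ be the uniform probability on this Grassmann manifold. Let $w(L)$ be the determinant of $PH$ restricted to $L$. We write $\omega_k$ for the area of the unit sphere of $\mathbb R^k$, and $e_m(H)$ for the $m$-th elementary symmetric function of the $h_{ij}$.

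**Theorem 1.** *For every Borel set $\mathcal A$ of subspaces,*
$$\operatorname{Prob}(\mathcal A)=\frac{\omega_m\omega_{N-m}}{\omega_N\omega_{N-1}}\int_\Sigma|u|^{m+1-N}|v|^{1-m}\Big(\int_{\mathcal A}w\,d\mu_T\Big)\frac{dT}{|\nabla g|},\tag{2}$$
*where $dT$ is the surface measure. Moreover,*
$$\int w\,d\mu_T\le e_m(H)\Big/\binom{N-2}{m-1},\qquad \operatorname{Prob}(\mathcal A\mid T)\le m\,\mu_T(\mathcal A)^{1/2}.\tag{3}$$

*Proof.* We apply the coarea formula to $L\mapsto T$, which is smooth by the implicit function theorem. A tangent vector at $L$ is a linear map $\varphi:L\to L^\perp$, measured in the Frobenius norm. Differentiating the relations $u\in L$ and $v\in L^\perp$ gives $P^\perp\dot T=\varphi u$ and $PH\dot T=\varphi^*v$. That is,
$$\mathcal T\dot T=\varphi u+\varphi^*v,\qquad\text{with }\ \mathcal T=P^\perp+PH,\quad\det\mathcal T=w(L).$$

Take orthonormal bases of $L$ and $L^\perp$ beginning with $u/|u|$ and $v/|v|$. In these bases one reads that $\varphi\mapsto\varphi u+\varphi^*v$ has range $(v-u)^\perp$. Its nonzero singular values are $|u|$, $|v|$ and $|v-u|$, with multiplicities $N-m-1$, $m-1$ and $1$.

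On a hyperplane with unit normal $\nu$, the map $\mathcal T^{-1}$ multiplies volumes by $|\mathcal T^*\nu|/\det\mathcal T$. Here $\mathcal T^*(v-u)=v-Hu=-\nabla g$. The normal Jacobian of $L\mapsto T$ is therefore
$$|u|^{N-m-1}|v|^{m-1}|\nabla g|/w(L).$$
The manifold of $p$-dimensional subspaces of $\mathbb R^q$ has volume $\omega_q\cdots\omega_{q-p+1}/(\omega_p\cdots\omega_1)$. The constant in (2) is the ratio of the volumes for $(p,q)=(m-1,N-2)$ and $(m,N)$. This proves (2). In particular, the conditional law of $L$ is proportional to $w\,\mu_T$.

Compress $H$ to $v^\perp$, and let $H_0$ be the Schur complement of the entry $h_0=\langle u,Hu\rangle/|u|^2$. It is a positive definite operator on $\{u,v\}^\perp$, which we write in an orthonormal eigenbasis. Realize $L_0$ as the row space of a standard Gaussian $(m-1)\times(N-2)$ matrix $G$. Then $L_0$ is independent of $GG^t$, and the Cauchy–Binet formula gives
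$$w(L)\det(GG^t)=h_0\det(GH_0G^t)=h_0\sum_{\#J=m-1}\det\big((H_0)_{JJ}\big)\det(G_J)^2.\tag{4}$$
Taking expectations, we get $\int w\,d\mu_T=h_0e_{m-1}(H_0)/\binom{N-2}{m-1}$. The numerator is the sum of those principal minors of order $m$ of $H$ which involve $u/|u|$ and not $v/|v|$. It is at most $e_m(H)$.

Next, $\det(G_J)^2$ is a product of independent variables $\chi^2_1,\dots,\chi^2_{m-1}$. The ratio of its second moment to its squared mean is $\prod_{i<m}(1+2/i)\le m^2$. By Minkowski's inequality, the same bound holds for the sum in (4). This ratio is at least $1$ and is multiplicative over independent factors, so that the bound also holds for $w$. The Cauchy–Schwarz inequality ends the proof. □

The loss in (3) is only polynomial, however badly $H$ is conditioned.

### 3.2. The central point is regular

**Theorem 2.** *There are constants $c_1,\kappa_1$ such that, with probability at least $1-e^{-3n}$:*

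**(R1)** *$\|T\|,\|X\|\le\kappa_1$, and each of $T$ and $X$ has at least $c_1n$ eigenvalues larger than $c_1$;*

**(R2)** *$\|u\|\le\kappa_1|u|/\sqrt n$ and $\|v\|\le\kappa_1|v|/\sqrt n$;*

**(R3)** *for some $\gamma\in[1/\kappa_1,\kappa_1]$,*
$$\Big|\sum_{i\le j}\frac{h_{ij}}{h_{ij}+\gamma}-m\Big|\le\sqrt{2nN}.\tag{5}$$

A matrix $T\in\Sigma$ with these properties will be called *regular*.

*Proof.* We work on the event (d), and begin with rough bounds.

The equation $g=0$ gives $\operatorname{trace}(T+X)\le2n$ and $\sum(\sqrt{\tau_i}-\sqrt{x_i})^2=n(1-\sqrt r)^2$. Since $\tau_i-\sqrt r=\sqrt{\tau_i}(\sqrt{\tau_i}-\sqrt{x_i})$, this bounds $|u|$ from above. Also $v=(r-1)I-Xu$ and $Pv=0$, so that $(1-r)|PI|\le\|X\|\,|u|$. Thus
$$\frac c{\|X\|}\le\frac{|u|}{(1-r)\sqrt n}\le1+\|T\|^{1/2},\qquad\frac c{\|T\|}\le\frac{|v|}{(1-r)\sqrt n}\le1+\|X\|^{1/2}.\tag{6}$$
It follows that
$$\gamma(T):=\sqrt{\frac{N-m}m}\,\frac{|v|}{|u|}\in[n^{-2},n^2].$$
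Hence $T$ belongs to one of at most $n^3$ fixed sets of the form
$$\Sigma_\gamma=\{T\in\Sigma:\gamma\le\gamma(T)\le(1+1/N)\gamma\},\qquad\gamma\in[n^{-2},n^2].$$

*A change of variable.* Fix such a $\gamma$ and put $Z=\gamma u-v$. The map $T\mapsto Z$ is a diffeomorphism from the positive definite cone onto $\mathbb S$, with Jacobian $\det(\gamma+H)$. To an eigenvalue $\lambda$ of $Z$ correspond the eigenvalues
$$\tau=\frac{a+\sqrt{a^2+4\gamma r}}{2\gamma},\qquad x=\frac{-a+\sqrt{a^2+4\gamma r}}2,\qquad a=\lambda+\gamma-1,$$
of $T$ and $X$. These are convex functions of $\lambda$, with Lipschitz constants $1/\gamma$ and $1$. In particular $g$ is a convex and coercive function of $Z$.

At $\lambda=0$, the values $\tau_0,x_0$ satisfy $\tau_0x_0=r$ and $\gamma(1-\tau_0)=1-x_0$. Both lie in $(r,1)$, and one of them is at most $\sqrt r$. Therefore
$$-g|_{Z=0}=n(1-\tau_0)(1-x_0)\ge\tfrac14n(1-r)^2\min(\gamma,1/\gamma).$$
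In polar coordinates $Z=s\zeta$, each ray meets $\{g=0\}$ exactly once. At that point, convexity gives $s\,\partial_sg\ge-g|_{Z=0}$. The upper bounds in (6) hold on all of $\Sigma$, and yield
$$\frac{|u||v|}{s\,\partial_sg}\le n^\kappa.\tag{7}$$
The change of variable formula for the measure $dT/|\nabla g|$ reads
$$\det(\gamma+H)\frac{dT}{|\nabla g|}=\frac{s^{N-1}\,d\zeta}{\partial_sg}.\tag{8}$$

*The direction $\zeta$ is almost uniform.* Let $\Theta=N^N/(m^m(N-m)^{N-m})$. On $\Sigma_\gamma$ we have $s^2=\gamma^2|u|^2+|v|^2$. Hence
$$|v|^2\ge\frac mNs^2,\qquad\gamma^2|u|^2\ge\Big(1+\frac1N\Big)^{-2}\frac{N-m}Ns^2,$$
and so $|u|^{m-N}|v|^{-m}\le e\,\gamma^{N-m}\Theta^{1/2}s^{-N}$.

By Stirling's formula, up to factors $n^{\pm\kappa}$, the quantities $\omega_m\omega_{N-m}/\omega_N$, $\binom{N-2}{m-1}$ and $\omega_{N-1}$ are equal to $\Theta^{1/2}$, $\Theta$ and $\omega_N$. We insert these estimates, (3), (7) and (8) in (2). The powers of $\Theta$ cancel, and for every Borel set $\mathcal E\subset\Sigma_\gamma$ we find
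$$\operatorname{Prob}(T\in\mathcal E)\le n^\kappa\int_{\{\zeta\,:\,T\in\mathcal E\}}\pi(T)\,\frac{d\zeta}{\omega_N},\qquad\pi(T)=\frac{\gamma^{N-m}e_m(H)}{\det(\gamma+H)}.$$

The number $\pi(T)$ is the probability of exactly $m$ successes in $N$ independent trials with success probabilities $h_{ij}/(h_{ij}+\gamma)$. It is at most $1$. By Hoeffding's inequality, it is at most $e^{-4n}$ when (5) fails. We use (c) and sum over the values of $\gamma$. With probability at least $1-e^{-3n}$, the event (d) holds and $T$ lies in some $\Sigma_\gamma$ for which both (5) and $\|Z\|\le\kappa|Z|/\sqrt n$ hold.

*Conclusion.* On $\Sigma_\gamma$ we have $|Z|\le\kappa\gamma|u|$ and $|Z|\le\kappa|v|$. The Lipschitz constants found above give
$$\|u\|\le1-r+\kappa|u|/\sqrt n,\qquad\|v\|\le1-r+\kappa|v|/\sqrt n.\tag{9}$$
Now $|u|^2\le\|u\|(\operatorname{trace}(T)+n)\le3n\|u\|$, so that (9) implies $\|u\|\le\kappa$. Likewise $\|v\|\le\kappa$. By (6), both $|u|$ and $|v|$ are then of exact order $(1-r)\sqrt n$. This gives (R2) and the bounds on $\gamma$. Finally $|T|\ge|P^\perp T|=|P^\perp I|\ge c\sqrt n$ and $|X|\ge|PI|\ge c\sqrt n$. Together with $\|T\|,\|X\|\le\kappa$, this gives (R1). □

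### 3.3. The scaling does not amplify perturbations of $L$

Fix a regular $T$, and with it $H$. We say that an $m$-dimensional subspace $L$, in $\mathcal F_T$ or not, is *transversal* if
$$|H^{1/2}Z|\ge c_2|Z|\quad\forall\,Z\in L,\qquad|H^{-1/2}Z|\ge c_2|Z|\quad\forall\,Z\in L^\perp.$$

**Proposition 1.** *For a suitable constant $c_2$, the subspaces which are not transversal have $\mu_T$-measure at most $e^{-cn^2}$. If $L$ and $L'$ are transversal, the projections on $H^{1/2}L$ and $H^{1/2}L'$ satisfy*
$$\|\Pi-\Pi'\|\le c_2^{-2}\|P-P'\|.\tag{10}$$

*Proof.* By (R1), at least $cN$ of the numbers $h_{ij}=x_j/\tau_i$ lie in $[c_1/\kappa_1,\kappa_1/c_1]$. Let $\beta<c_1/\kappa_1$, and let $J$ be the sum of the eigenspaces of $H$ with eigenvalues below $\beta$. By (R3),
$$N-m+\sqrt{2nN}\ge\sum_{i\le j}\frac\gamma{h_{ij}+\gamma}\ge(1-\kappa_1\beta)\dim J+cN.$$
If $\beta$ is a small enough constant, then $\dim J\le N-m-cN$. The space $V=J^\perp\cap\{u,v\}^\perp$ thus has dimension at least $m+cN$.

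Realize $L_0$ as the range of a Gaussian map $G:\mathbb R^{m-1}\to\{u,v\}^\perp$. Apply (b) to $G$ and to its projection on $V$. Except with probability $e^{-cn^2}$, the projection on $V$ of every $Z_0\in L_0$ has norm at least $c|Z_0|$.

We also have $\operatorname{dist}(u,J)\ge c|u|$, provided $\beta$ is small enough. Indeed, if $r>c_1/2$, then all $h_{ij}\ge r/\kappa_1^2\ge\beta$ and $J=\{0\}$. If $r\le c_1/2$, at least $c_1n$ indices satisfy $x_j\ge c_1$. For them $\tau_j\le1/2$ and $h_{jj}\ge2c_1\ge\beta$, while $|u|\le\kappa\sqrt n$.

For $Z=\lambda u+Z_0\in L$ we obtain
$$\operatorname{dist}(Z,J)\ge\max\{c|Z_0|,\ c|\lambda u|-|Z_0|\},$$
which is at least a constant multiple of $|Z|$. Since $|H^{1/2}Z|\ge\sqrt\beta\operatorname{dist}(Z,J)$, the first condition of transversality follows. The second one is symmetric.

For subspaces of equal dimension, $\|\Pi-\Pi'\|=\|(\mathrm{Id}-\Pi)\Pi'\|$. The orthogonal complement of $H^{1/2}L$ is $H^{-1/2}L^\perp$. This norm is therefore the supremum of
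$$\frac{\langle Y,Z\rangle}{|H^{-1/2}Y|\,|H^{1/2}Z|}$$
over nonzero $Y\in L^\perp$ and $Z\in L'$. As $\langle Y,Z\rangle\le\|P-P'\|\,|Y||Z|$, we get (10). □

### 3.4. From the Frobenius norm to the spectral norm

Let $R$ be either the identity of $\mathbb S$ or a reflection $Z\mapsto Z-2(z^tZz)zz^t$, where $z$ is a unit vector. In both cases
$$|Z-RZ|\le2\|Z\|.\tag{11}$$
We say that $L$ and $L'$ are *$R$-twins at $r$* if $T_r(L)=T_r(L')$ and
$$|\Pi Z-R\,\Pi'Z|\le\kappa_0\|Z\|\qquad\forall\,Z\in\mathbb S.\tag{12}$$
The constant $\kappa_0$ is fixed by the next theorem.

Orthogonal $n\times n$ matrices act on subspaces by $L\mapsto OLO^t$. A map $Y$ is *equivariant* if its domain is invariant and $Y(OLO^t)=OY(L)O^t$.

**Theorem 3.** *There is a constant $\kappa_0$ with the following property. Let $\Lambda>0$, and let $Y:\mathcal G\to\mathbb S$ be a Borel equivariant map with $\|Y\|\le n\Lambda$. Assume that*
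$$|Y(L)-RY(L')|\le\Lambda+\tfrac1{10}\max\{\|Y(L)\|,\|Y(L')\|\}\tag{13}$$
*whenever $L,L'\in\mathcal G$ are $R$-twins at $r$. Then*
$$\operatorname{Prob}(L\in\mathcal G,\ \|Y(L)\|>5\Lambda)\le e^{-2n}.$$

*Proof.* Fix a regular $T$ and write all matrices in the basis $(z_i)$. Let $R_i$ be the reflection which changes the sign of the entry $(i,i)$. It commutes with $H$, but need not preserve $\mathcal F_T$. Let $\widehat R_i$ be the reflection along the projection of $z_iz_i^t$ on $\{u,v\}^\perp$. It preserves $\mathcal F_T$ and $\mu_T$. By (R2),
$$\|\widehat R_i-R_i\|=2\Big(\frac{u_{ii}^2}{|u|^2}+\frac{v_{ii}^2}{|v|^2}\Big)^{1/2}\le\frac\kappa{\sqrt n}.$$

By (a), there is $\kappa_2$ such that any two subsets of $\mathcal F_T$ of measure at least $e^{-11n}$ contain subspaces with $\|P-P'\|\le\kappa_2/\sqrt n$. We call such subspaces *close*.

Let $L,L'\in\mathcal F_T$ be transversal, and suppose that $L$ is close to $\widehat R_iL'$. Then $\|P-R_iP'R_i\|\le\kappa/\sqrt n$. The subspace $R_iL'$ is transversal, so that (10) gives $\|\Pi-R_i\Pi'R_i\|\le\kappa/\sqrt n$. Consequently
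$$|\Pi Z-R_i\Pi'Z|\le|Z-R_iZ|+|(\Pi-R_i\Pi'R_i)R_iZ|\le(2+\kappa)\|Z\|.$$
We take $\kappa_0=2+\kappa$. Then $L$ and $L'$ are $R_i$-twins. In the same way, two close transversal elements of $\mathcal F_T$ are $\mathrm{Id}$-twins.

Let $M\ge10\Lambda$ and $\Lambda_M=\Lambda+M/10$. Let $\mathcal G_M$ be the set of transversal $L\in\mathcal G\cap\mathcal F_T$ with $\|Y(L)\|\le M$.

*Diagonal entries.* Suppose that $\mathcal B=\{L\in\mathcal G_M:Y_{ii}>\Lambda_M/2\}$ has measure at least $e^{-10n}$. The set $\widehat R_i\mathcal B$ has the same measure, so that $\mathcal B$ contains $R_i$-twins $L,L'$. The entry $(i,i)$ of $Y(L)-R_iY(L')$ is $Y_{ii}(L)+Y_{ii}(L')>\Lambda_M$. This contradicts (13).

*Off-diagonal entries.* Let $Y^\circ$ be $Y$ with its diagonal set to zero, and let $z\in\mathcal N$. Suppose that $\mathcal B=\{L\in\mathcal G_M:z^tY^\circ z>\Lambda_M\}$ has measure at least $e^{-10n}$. The subspaces which are close to no element of $\mathcal B$ have measure less than $e^{-11n}$.

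The $2^n$ diagonal sign matrices $O$ preserve $\mu_T$ and $\mathcal G_M$. Since $2^ne^{-11n}<e^{-10n}$, there is $L\in\mathcal B$ such that each $OLO$ is close to an element of $\mathcal B$. By (13) and equivariance, $z^tOY^\circ(L)Oz>0$ for every $O$. But the average of these numbers is zero, a contradiction.

Both arguments also apply to $-Y$. Outside a set of measure $(2n+2\cdot9^n)e^{-10n}\le e^{-7n}$, the elements of $\mathcal G_M$ therefore satisfy
$$\|Y\|\le\tfrac12\Lambda_M+2\Lambda_M\le M/2.$$
We use this for $M=10\Lambda\,2^j$, $0\le j<n$, and add the subspaces which are not transversal. We obtain
$$\mu_T(L\in\mathcal G,\ \|Y\|>5\Lambda)\le ne^{-7n}+e^{-cn^2}.$$
By (3) and Theorem 2, the probability to be estimated is at most $e^{-3n}+m(ne^{-7n}+e^{-cn^2})^{1/2}\le e^{-2n}$. □

A first consequence is that the central path has bounded speed for $d_\infty$.

**Proposition 2.** *Let $0<r'<r''\le1$. With probability at least $1-\sqrt n\,e^{-2n}$,*
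$$d_\infty(T_{r'},T_{r''})\le\kappa\ln(r''/r').$$

*Proof.* Differentiating $T_r-I\in L$ and $rT_r^{-1}-I\in L^\perp$ with respect to $r$ gives $rT_r^{-1/2}\dot T_rT_r^{-1/2}=\Pi_rI$. Hence
$$d_\infty(T_{r'},T_{r''})\le\int_{r'}^{r''}\|\Pi_rI\|\,\frac{dr}r.$$
We always have $\|\Pi_rI\|\le\sqrt n$. By (12), Theorem 3 applies to $Y=\Pi_rI$ with $\Lambda=\kappa_0$. So, for each $r$, the inequality $\|\Pi_rI\|\le5\kappa_0$ fails with probability at most $e^{-2n}$. By Markov's inequality, the set of $r$ where it fails has $dr/r$-measure at most $\ln(r''/r')/\sqrt n$, except with probability $\sqrt n\,e^{-2n}$. □

## 4. The Newton step and the line-search

Let $B=B(y)\succ0$, and let $d$ be the Newton direction of $f_r$ at $y$. The matrix $D=\sum d_iA_i$ is characterized by
$$D\in L,\qquad r\,\Xi\in I+L^\perp,\qquad\text{where }\ \Xi=B^{-1}-B^{-1}DB^{-1}.\tag{14}$$
Put $E=B^{-1/2}DB^{-1/2}$. When $\|E\|<1$, the matrix $r\Xi$ is strictly feasible for (P). As in [6], one has $b^td=r\operatorname{trace}(E-E^2)$ and
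$$\theta(t):=\frac1r[f_r(y+td)-f_r(y)]=t\operatorname{trace}(E-E^2)-\ln\det(I+tE).$$

We consider two rules $t=t(E)$: the *unit step* $t=1$, and the *exact line-search*, where $t$ minimizes $\theta$ (with $t(0)=1$). One of them is chosen once and for all. Both depend only on the eigenvalues of $E$.

**Proposition 3.** *Let $\eta\le1/10$ and $\|E\|,\|E'\|\le\eta$. Then $|t(E)-1|\le2\eta$ and*
$$|(t(E)-1)E-(t(E')-1)E'|\le\kappa\eta|E-E'|.$$

*Proof.* Only the exact line-search needs a proof. Let $E\ne0$ and $s=1/t$. The equation $\theta'(t)=0$ reads
$$\Gamma(s,E):=\operatorname{trace}\big[E^2\big((sI+E)^{-1}-I\big)\big]=0.$$
Since $\Gamma(1-\eta,E)\ge0\ge\Gamma(1+\eta,E)$, the root satisfies $|s-1|\le\eta$. At this root $|\partial_s\Gamma|\ge c|E|^2$, and
$$\nabla_E\Gamma=2E\big((sI+E)^{-1}-I\big)-E^2(sI+E)^{-2}$$
has norm at most $\kappa\eta|E|$. Thus $|\nabla t|\le\kappa\eta/|E|$. The map $E\mapsto(t(E)-1)E$ is continuous on the convex set $\|E\|\le\eta$, and its derivative has norm at most $\kappa\eta$ away from the origin. □

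The iteration that we study starts from $y_0=0$, that is $B_0=I$. At step $j\ge1$, we compute $D_j$, $E_j$ and $\Xi_j$ from $B_{j-1}$ and $r_j=\sigma^j$, and set
$$B_j=B(y_j)=B_{j-1}+t(E_j)D_j,\qquad X_j=r_j\Xi_j.\tag{15}$$
The result of the full step is denoted by $F_j=B_{j-1}+D_j$.

## 5. Two useful inequalities

To apply Theorem 3, we must compare the iterates of two twins. Their early iterates are not known to be close in the spectral norm, so that a global estimate is needed. For $A,A'\succ0$ we set
$$\delta(A,A')=|A^{-1/2}(A-A')A'^{-1/2}|=\big[\operatorname{trace}(A^{-1}A'+A'^{-1}A-2I)\big]^{1/2}.$$
This quantity is invariant under congruence, and
$$|A-A'|\le(\|A\|\,\|A'\|)^{1/2}\,\delta(A,A').\tag{16}$$

**Proposition 4.** *Let $B\succ0$ and $D\in\mathbb S$. Define $E$ and $\Xi$ by the formulas of Section 4, and let $F=B+D$ and $B_+=B+t(E)D$. Do the same with $B'$ and $D'$. If $\|E\|,\|E'\|\le\eta\le1/10$, then each of $\delta(B_+,B'_+)^2$, $\delta(F,F')^2$ and $\delta(\Xi,\Xi')^2$ is at most*
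$$\kappa\big[\eta\,\delta(B,B')^2+|\langle F-F',\Xi-\Xi'\rangle|\big].$$

*Proof.* After a congruence, we may assume $B=I$ and $B'=M=\operatorname{diag}(\mu_i)$. Then
$$F=I+E,\quad\Xi=I-E,\quad F'=M^{1/2}(I+E')M^{1/2},\quad\Xi'=M^{-1/2}(I-E')M^{-1/2}.$$
Let $W=M^{1/2}-M^{-1/2}=\operatorname{diag}(w_i)$, so that $|W|=\delta(B,B')$. With $p_{ij}=\sqrt{\mu_i\mu_j}$, an expansion gives
$$-\langle F-F',\Xi-\Xi'\rangle=|W|^2+|E-E'|^2-\sum_i(\mu_i-\mu_i^{-1})(E-E')_{ii}-\sum_{i,j}(p_{ij}+p_{ij}^{-1}-2)E_{ij}E'_{ij}.$$
We have $\mu_i-\mu_i^{-1}=w_i\sqrt{w_i^2+4}$, which differs from $2w_i$ by at most $w_i^2$. We also have
$$0\le p_{ij}+p_{ij}^{-1}-2\le\tfrac12(w_i^2+w_j^2),\qquad\sum_j|E_{ij}E'_{ij}|\le\eta^2.$$
Therefore
$$|E-E'-W|^2\le|\langle F-F',\Xi-\Xi'\rangle|+3\eta|W|^2.\tag{17}$$

Next, let $V,V'\in\mathbb S$ have spectral norm at most $2\eta$, and put $G=(I+V)^{-1/2}M^{1/2}(I+V')^{1/2}$. The value of $\delta$ at the pair $I+V$, $M^{1/2}(I+V')M^{1/2}$ is the Frobenius norm of
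$$G-(G^{-1})^t=(I+V)^{-1/2}\big[W+V'-V+(M^{1/2}-I)V'-V(M^{-1/2}-I)\big](I+V')^{-1/2}.$$
Since $|\mu_i^{\pm1/2}-1|\le|w_i|$, this norm is at most $2|V-V'-W|+8\eta|W|$.

For $F$, take $(V,V')=(E,E')$ and use (17). For $\Xi$, take $(-E,-E')$ and replace $M$ by $M^{-1}$, hence $W$ by $-W$. For $B_+$, take $(t(E)E,t(E')E')$. Proposition 3 then gives $|V-V'-W|\le\kappa|E-E'-W|+\kappa\eta|W|$. □

From now on, $\eta\le1/10$ is a small number which will be chosen in terms of $\alpha$ alone. The constants $c,\kappa$ do not depend on it. We assume
$$0<\sigma^{-1}-1\le\eta^2.\tag{18}$$
Let $\mathcal G_k$ be the set of subspaces for which
$$\|E_j\|\le\eta\quad(1\le j\le k)\qquad\text{and}\qquad d_\infty(B_k,T_{r_k})\le\eta.$$
On this invariant set, $B_1,\dots,B_k$ are well defined and positive definite, and so $D_{k+1}$ is defined too.

Given $k$, we put $T=T_{r_k}$ and scale the whole trajectory:
$$\widetilde B_j=T^{-1/2}B_jT^{-1/2},\qquad\widetilde F_j=T^{-1/2}F_jT^{-1/2},\qquad\widetilde\Xi_j=T^{1/2}\Xi_jT^{1/2}.$$
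Since $T\in I+L$ and $r_kT^{-1}\in I+L^\perp$, the relations (14) become
$$\widetilde F_j-I\in\widetilde L,\qquad\sigma^{j-k}\,\widetilde\Xi_j-I\in\widetilde L^\perp.\tag{19}$$

**Proposition 5.** *Let $\eta$ be small enough and $k\ge1$. If $L,L'\in\mathcal G_k$ are $R$-twins at $r_k$, then*
$$|\widetilde B_j-\widetilde B'_j|\le\kappa\eta\qquad\text{for }j=k-1\text{ and }j=k.$$

*Proof.* Let $1\le j\le k$ and $\ell=k-j+1$. Each step has $d_\infty$-length at most $2\eta$. Hence $\widetilde B_{j-1}$, $\widetilde B_j$, $\widetilde F_j$, $\widetilde\Xi_j$ and $\sigma^{j-k}\widetilde\Xi_j$ are within $d_\infty$-distance $6\eta\ell$ of $I$. Each such matrix $A$ satisfies
$$\|A\|\le e^{6\eta\ell},\qquad\|A-I\|\le6\eta\ell e^{6\eta\ell}.$$
The same holds for the primed matrices.

By (11) and (12), we have $|Z-\Pi Z|\le\kappa\|Z\|$ for $Z\in\widetilde L'$, and $|\Pi Z|\le\kappa\|Z\|$ for $Z\perp\widetilde L'$. With (19), this gives
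$$|(\mathrm{Id}-\Pi)(\widetilde F_j-\widetilde F'_j)|+|\Pi(\widetilde\Xi_j-\widetilde\Xi'_j)|\le\kappa\eta\ell e^{6\eta\ell}.$$

Let $\delta_j$ be the largest of $\delta(B_j,B_j')$, $\delta(F_j,F'_j)$ and $\delta(\Xi_j,\Xi'_j)$. Put $\delta_0=\delta(B_0,B_0')=0$. We split the inner product along $\widetilde L$ and $\widetilde L^\perp$ and use (16). This yields
$$|\langle\widetilde F_j-\widetilde F'_j,\widetilde\Xi_j-\widetilde\Xi'_j\rangle|\le\kappa\eta\ell e^{12\eta\ell}\delta_j.$$
Proposition 4 now gives $\delta_j^2\le\kappa\eta\delta_{j-1}^2+\kappa\eta\ell e^{12\eta\ell}\delta_j$. For small $\eta$, it follows that
$$\delta_j\le\tfrac14\delta_{j-1}+\kappa\eta\,\ell\,2^\ell.$$
The series $\sum\ell\,2^\ell4^{-\ell}$ converges, so that $\delta_{k-1},\delta_k\le\kappa\eta$. We conclude with (16). □

## 6. Back to the number of iterations

**Theorem 4.** *Assume (A1) and (A2). There is $\sigma_0\in(0,1)$, depending only on $\alpha$, with the following property. Let $\sigma\in[\sigma_0,1)$ and $k\ge1$, and run the iteration (15) from $y_0=0$, with exact line-search or with unit steps. With probability at least $1-ke^{-n}$, for all $j=1,\dots,k$, one has $\|E_j\|\le1/10$, the points $y_j$ and $X_j$ are strictly feasible for (D) and (P), and*
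$$0\le b^ty_j-m_d\le b^ty_j-\langle C,X_j\rangle\le2n\sigma^j.$$

*Proof.* We take $\sigma_0=1/(1+\eta^2)$, so that (18) holds. The set $\mathcal G_0$ contains every subspace. We shall prove that
$$\operatorname{Prob}(\mathcal G_k\setminus\mathcal G_{k+1})\le e^{-n}\qquad\forall\,k\ge0.\tag{20}$$

Let $k\ge1$ and $j\in\{k,k+1\}$. On $\mathcal G_k$, with the scaling by $T_{r_k}$, define
$$U=\widetilde F_j-I,\qquad Q=\widetilde B_{j-1}^{-1}-I.$$
Then $\|Q\|\le\kappa\eta$, and
$$\widetilde\Xi_j=2(I+Q)-(I+Q)(I+U)(I+Q)=I-U-Q^2-QU-UQ-QUQ.$$
By (19),
$$U=\Pi Z,\qquad\text{where }\ Z=(1-\sigma^{k-j})I-Q^2-QU-UQ-QUQ.\tag{21}$$
Here $|1-\sigma^{k-j}|\le\eta^2$. Thus $|U|\le\kappa\eta^2\sqrt n+\kappa\eta|U|$. For small $\eta$ we get the rough bound $\|U\|\le\kappa\eta^2\sqrt n$.

We remove the factor $\sqrt n$ by applying Theorem 3 to the equivariant map $U$. Let $L,L'\in\mathcal G_k$ be $R$-twins at $r_k$, and let $M=\max\{\|U\|,\|U'\|\}$. Proposition 5 gives $|Q-Q'|\le\kappa\eta$. Hence
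$$\|Z'\|\le\kappa(\eta^2+\eta M),\qquad|Z-Z'|\le\kappa(\eta^2+\eta M+\eta|U-U'|).$$
By (11), $|U-U'|\le|U-RU'|+2M$. Then (21) and (12) give
$$|U-RU'|\le|Z-Z'|+|\Pi Z'-R\,\Pi'Z'|\le\kappa(\eta^2+\eta M+\eta|U-RU'|).$$
For small $\eta$, this is (13) with $\Lambda=\kappa\eta^2$. Consequently, on $\mathcal G_k$ and outside an event of probability $2e^{-2n}$,
$$\|\widetilde F_k-I\|\le\kappa\eta^2,\qquad\|\widetilde F_{k+1}-I\|\le\kappa\eta^2.$$
Moreover $\widetilde B_k-\widetilde F_k=(t(E_k)-1)(\widetilde F_k-\widetilde B_{k-1})$ has spectral norm at most $\kappa\eta^2$, by Proposition 3. We have obtained
$$\|\widetilde B_k-I\|\le\kappa\eta^2,\qquad\|\widetilde F_{k+1}-I\|\le\kappa\eta^2.\tag{22}$$
For $k=0$ we have $T_1=B_0=I$ and $F_1-I=(1-\sigma^{-1})PI$. In that case (22) follows from (1), outside an event of probability $e^{-4n}$.

From (22) we deduce $\|E_{k+1}\|\le\kappa\eta^2$ and $d_\infty(B_{k+1},T_{r_k})\le\kappa\eta^2$. By Proposition 2, $d_\infty(T_{r_k},T_{r_{k+1}})\le\kappa\eta^2$ outside an event of probability $\sqrt n\,e^{-2n}$. We choose $\eta$ so small that these bounds imply
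$$\|E_{k+1}\|\le\eta,\qquad d_\infty(B_{k+1},T_{r_{k+1}})\le\eta.$$
All the conditions imposed on $\eta$ depend only on $\alpha$. Since $(2+\sqrt n)e^{-2n}\le e^{-n}$, (20) is proved.

It follows that $\operatorname{Prob}(\mathcal G_k)\ge1-ke^{-n}$. On $\mathcal G_k$, the matrices $B_j$ and $X_j$ are positive definite for $j\le k$, and
$$b^ty_j-\langle C,X_j\rangle=\langle X_j,B_j\rangle=r_j\operatorname{trace}\big[(I-E_j)(I+t(E_j)E_j)\big]\le2nr_j.\qquad\square$$

With $\sigma=\sigma_0$, the gap is at most $\varepsilon n$ after $\lceil\ln(2/\varepsilon)/\ln(1/\sigma_0)\rceil$ iterations. The accuracy may depend on $n$: the failure probability stays below $e^{-n/2}$ as long as $k\le e^{n/2}$.

The algorithm of [6, Section 7] keeps the same $r$ as long as a step changes the objective by more than $\rho nr$. On the event of Theorem 4,
$$|b^ty_j-b^ty_{j-1}|=t(E_j)\,r_j\,|\operatorname{trace}(E_j-E_j^2)|\le nr_j/2.$$
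For $\rho\ge1/2$, which covers the values of $\rho$ suggested there, that algorithm started with $y=0$ and $r=\sigma$ therefore coincides with (15) when it uses one of our two rules.

On the same event, $\theta(1)/\theta'(0)\in[1/4,3/4]$ at each nonzero step. The theorem thus also covers any Armijo–Goldstein search which tries $t=1$ first and accepts it under this condition.

## 7. The step-sizes computed from two traces

Let $\bar\lambda$ and $\sigma_\lambda$ be the mean and the standard deviation of the eigenvalues of $E$. They are obtained from $\operatorname{trace}(E)$ and $\operatorname{trace}(E^2)$. By an inequality of Wolkowicz and Styan [18], the matrix $I+tE$ is positive definite when
$$t\ge0,\qquad1+t\big(\bar\lambda-\sigma_\lambda\sqrt{n-1}\big)>0.\tag{23}$$
The strategies $S_0$, $S_1$ and $S_2$ of [6] all choose a step satisfying (23).

**Theorem 5.** *Assume (A1) and (A2). There are $\varepsilon_0,c>0$, depending only on $\alpha$, such that for each $\varepsilon\in(0,\varepsilon_0]$ the following holds with probability at least $1-e^{-n}$. If $y_k$ is reached from $y_0=0$ by $k$ steps satisfying (23), along arbitrary directions, and if $b^ty_k-m_d\le\varepsilon n$, then*
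$$k\ge c\min\{n,\ \sqrt n\,\ln(1/\varepsilon)\}.$$

*Proof.* We show that $B=B(y_k)$ has many small and many large eigenvalues, and that steps satisfying (23) separate them slowly.

*Small eigenvalues.* By Theorem 2, we may assume that $T=T_\varepsilon$ is regular. With $X=\varepsilon T^{-1}\in I+L^\perp$,
$$\langle X,B\rangle=\varepsilon n+\operatorname{trace}(B-T)\le2\varepsilon n.$$
By (R1), the compression of $B$ to some subspace of dimension at least $c_1n$ has trace at most $2\varepsilon n/c_1$. Hence $B$ has at least $c_1n/2$ eigenvalues not larger than $4\varepsilon/c_1^2$.

*Large eigenvalues.* For $\beta\le1/2$, let $\mathcal K$ be the set of matrices of Frobenius norm one of the form $Z-\lambda I$, with $Z\in\mathbb S$ of rank at most $\beta n$. For such a matrix, $|\lambda I|\le\sqrt2$ and $|Z|\le3$. By (c), the number $W$ of (b) is at most $\kappa\sqrt\beta\,n+2$.

Realize $L$ as the kernel of a Gaussian $(N-m)\times N$ matrix, and take for $\beta$ a small constant. By (b), except with probability $e^{-cn^2}$, every element of $\mathcal K$ is at distance at least $c$ from $L$. Let $Z$ be the part of $B$ corresponding to its $\lfloor\beta n\rfloor$ largest eigenvalues. Since $B-I\in L$,
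$$|B-Z|\ge\operatorname{dist}(Z-I,L)\ge c|Z-I|\ge c\sqrt{n/2}.$$
Thus $\|B-Z\|\ge c$, and $B$ has at least $\beta n$ eigenvalues not smaller than a positive constant.

*The steps.* At each step write $I+tE=(1+t\bar\lambda)(I+V)$. By (23), $|V|^2<n/(n-1)\le2$. So at most $8$ eigenvalues of $V$ are below $-1/2$. Let $\widehat V$ be obtained by replacing them by $0$. Then $|\ln(I+\widehat V)|\le2|\widehat V|\le3$.

The eigenvalues of $E$ do not depend on the factor of the current matrix used to compute it. With successive factors we can therefore write
$$B=s\,GG^t,\qquad s>0,\qquad G=(I+V_1)^{1/2}\cdots(I+V_k)^{1/2}.$$
Define $\widehat G$ in the same way from the $\widehat V_j$. The matrix $B-s\widehat G\widehat G^t$ has rank at most $16k$. The triangle inequality for the Riemannian distance $|\ln(A^{-1/2}A'A^{-1/2})|$, which is invariant under congruence [5, Chapter 6], gives
$$|\ln(\widehat G\widehat G^t)|\le3k.$$

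Let $\beta'=\min\{\beta,c_1/2\}$. If $16k>\beta'n/2$, there is nothing left to prove. Otherwise, by interlacing, $s\widehat G\widehat G^t$ has at least $\beta'n/2$ eigenvalues not smaller than $c$, and as many not larger than $\kappa\varepsilon$. Whatever $s$ is, it follows that
$$3k\ge\tfrac12\sqrt{\beta'n/2}\,\ln\frac c{\kappa\varepsilon}.$$
This gives the result when $\varepsilon_0$ is small enough. □

## 8. Concluding remarks

Under (A2), the Hessian of $f_r$ has about $n^4$ entries, so that computing the eigenvalues of $E$ is a negligible part of an iteration. For $\varepsilon_0\ge\varepsilon\ge e^{-\sqrt n}$, Theorems 4 and 5 show that avoiding the line-search by means of (23) multiplies the number of iterations by at least $c\sqrt n$, with high probability. This does not contradict the experiments of [6], which concern structured problems with $m=n/2$.

Two features of semi-definite programming are used in the proof. The space $\mathbb S$ has dimension of order $n^2$, while a spectral norm is tested on only $9^n$ vectors. Also, a fixed proportion of the eigenvalues $x_j/\tau_i$ of $H$ stays of order one as $r\to0$. The second feature has no counterpart in linear programming, to which our proof does not apply.

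The value of $\sigma_0$ given by the proof is close to $1$, and we have not tried to compute it. We prove nothing for smaller factors such as $\sigma=1/2$, for $m=o(n^2)$, or for starting points off the central path.
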